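# The Price of Pairwise and Small-Group Sampling with Common Random Numbers

Claude

*Autonomous unpublished manuscript*

We study how much is lost in selecting the best of $k$ simulated alternatives when at most $m$ of them may share a stream of common random numbers (CRN). Outputs are normal with a known covariance matrix, the prior is multivariate normal, and a policy is judged by the exponential rate, per simulation run, at which its posterior expected opportunity cost vanishes. In the worst case over means and covariances, the best pairwise policy is slower than the best unrestricted policy by a factor between $2k-4$ and $2k-2$. The lower bound holds even against policies that use only triples. For all $3\le m\le k$, we show that the worst-case factor is, up to absolute constants,
$$\frac{k}{m+\log k\,\log^2 m}.$$
When $3\le m\le k^{1/5}$, a loss of this order already occurs between group sizes $m$ and $m+1$. The examples proving the lower bounds have nearly singular covariance matrices.

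*Key words:* discrete optimization via simulation; common random numbers; pairwise sampling; lower bounds

---

We consider the problem of finding the alternative with the largest mean when several alternatives can be simulated with the same random numbers. A sampling policy must then decide which alternatives to simulate together. There are exponentially many possible groups, and the value of observing a large group is hard to compute, so it is attractive to limit their size.

Xie, Frazier, and Chick (2016), extending Frazier et al. (2011), limit groups to singletons and pairs. This gives a tractable knowledge-gradient algorithm, which they prove consistent for all known positive definite prior and sampling covariances. Their experiments show a clear gain from allowing pairs. We ask how much more can be gained, under the same assumptions, by allowing larger groups.

Larger groups appear in the procedures of Nelson and Matejcik (1995), Chick and Inoue (2001), and Fu et al. (2007). Pearce et al. (2022) let a knowledge-gradient algorithm return to earlier random number streams, and report improvements over the pairwise algorithm. Saad et al. (2023) give upper and lower bounds for identifying the best alternative when arbitrary groups may be sampled and the covariance is unknown.

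The closest work on group size concerns estimation. Schaden and Ullmann (2020, 2021) study best linear unbiased estimators that couple a bounded number of models. For models with an asymptotic expansion, they obtain upper bounds on cost that improve with this number. Croci et al. (2023) formulate the allocation problem as a semidefinite program. To our knowledge, the worst-case loss from bounding the group size in selection has not been determined, even for pairs.

We determine it to within an additive constant for pairs, and to within a constant factor for every larger size. Our lower bounds hold for all adaptive policies, so they cannot be avoided by a better approximation of the value of information or a longer look-ahead.

We define the model in §1. In §2 we express the best achievable rate through a design problem. §3 states the main results, and §4 describes the examples and the origin of the logarithmic factors. §5 concludes, and the appendix contains the proofs.

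## 1. Sampling Model and Performance Measure

There are $k\ge3$ alternatives, with mean vector $\theta\sim\mathcal N(\mu_0,\Sigma_0)$ and sampling covariance $\Lambda$ under CRN. We use the two assumptions of Xie et al. (2016) throughout.

ASSUMPTION 1. The parameters $\mu_0$, $\Sigma_0$ and $\Lambda$ are given to the policy.

ASSUMPTION 2. Both $\Sigma_0\succ0$ and $\Lambda\succ0$.

At stage $n$, a policy chooses a nonempty group $S_n\subseteq\{1,\dots,k\}$, using past data and possibly randomization. It observes a draw from $\mathcal N(\theta(S_n),\Lambda(S_n,S_n))$ generated with a new stream. An *$m$-policy* always chooses $|S_n|\le m$. The $\mathrm{KG}^2_\beta$ rules of Xie et al. (2016) are 2-policies. The number of simulation runs through stage $n$ is $B_n=\sum_{i\le n}|S_i|$.

Let $J_S$ be the $k\times k$ matrix obtained by padding $\Lambda(S,S)^{-1}$ with zeros. The posterior is $\mathcal N(\mu_n,\Sigma_n)$, with
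$$\Sigma_n^{-1}=\Sigma_0^{-1}+\sum_{i\le n}J_{S_i}.$$
The posterior expected opportunity cost of the best implementation decision is
$$\mathrm{OC}_n=\mathbb E_n\big[\max_x\theta(x)\big]-\max_x\mu_n(x).$$
We study its decay along sample paths. This is a different criterion from the average of $\mathrm{OC}_n$ over the prior.

Logarithms are natural, $e_x$ is a coordinate vector, $\|\cdot\|$ is the Euclidean norm, and $\|b\|_0$ counts the nonzero entries of $b$. The letters $c$ and $C$ denote positive absolute constants that may change between appearances.

## 2. Optimal Rates with Bounded Groups

Suppose $\theta$ has a unique maximizer $x^*$, as it does almost surely. For $x\ne x^*$, let
$$\Delta_x=\theta(x^*)-\theta(x),\qquad d_x=(e_{x^*}-e_x)/\Delta_x .$$
A *design* $w$ gives each group a weight $w_S\ge0$. Write $J(w)=\sum_Sw_SJ_S$ and $\operatorname{cost}(w)=\sum_S|S|w_S$, and define
$$T_m(\theta,\Lambda)=\min\big\{\operatorname{cost}(w):\ w_S=0\text{ if }|S|>m,\ \ J(w)\succeq d_xd_x^T\text{ for all }x\ne x^*\big\}.\tag{1}$$

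A feasible design samples every alternative, so $J(w)\succ0$ and the constraints can be written $d_x^TJ(w)^{-1}d_x\le1$. Rescaling designs shows that $T_m$ is continuous in the gaps $\Delta_x$.

PROPOSITION 1. *Under every $m$-policy, almost surely,*
$$\limsup_{n\to\infty}\frac{-\log \mathrm{OC}_n}{B_n}\le\frac1{2T_m(\theta,\Lambda)}.$$
*Under some $m$-policy, the ratio converges to the right-hand side almost surely.*

This adapts the posterior convergence results of Russo (2020) and Qin et al. (2017) to CRN. Its role here is to show that $T_m/T_{m'}$ compares the best policies for two group sizes.

## 3. The Price of Bounding the Group Size

For $m\le m'\le k$, define
$$G_k(m,m')=\sup_{\theta,\Lambda}\frac{T_m(\theta,\Lambda)}{T_{m'}(\theta,\Lambda)},$$
where $\theta$ has a unique maximizer and $\Lambda\succ0$. This quantity is at least 1 and is nondecreasing in $m'$. We begin with pairs.

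THEOREM 1. *For every $k\ge3$,*
$$2k-4\le G_k(2,3)\le G_k(2,k)\le2k-2.$$

By continuity, for each $\gamma<2k-4$ there is a $\Lambda$ such that $T_2>\gamma T_3$ on a nonempty open set of mean vectors. This set has positive probability under every prior allowed in §1. On it, one policy using triples almost surely achieves more than $\gamma$ times the rate of any given pairwise policy.

Our main result covers all remaining group sizes.

THEOREM 2. *For all $3\le m\le k$,*
$$\frac{c\,k}{m+\log k\,\log^2m}\le G_k(m,k)\le\frac{C\,k}{m+\log k\,\log^2m}.$$

Thus the loss is linear in $k$ for pairs, but has order $k/\log k$ for each fixed $m\ge3$. For large $k$, it has order $k/m$ once $m\ge\log k\,(\log\log k)^2$.

Over a wide range of $m$, one extra place per group is enough to produce a gap of this order.

THEOREM 3. *For all $3\le m\le k^{1/5}$,*
$$G_k(m,m+1)\ge\frac{c\,k}{m+\log k\,\log^2m}.$$

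## 4. Structure of the Worst-Case Problems

### 4.1. Factor Models

In our examples, the noise of alternative $x$ is $\langle g_x,Z\rangle+\epsilon Z_x$. Here $Z$ is a standard normal vector shared by the group, the $Z_x$ are independent standard normals, and $\epsilon$ is small. We call $g_x$ the *loading* of $x$.

A *relation* is a vector $b\in\mathbb R^k$ with $\sum_xb(x)g_x=0$, and its *length* is $\|b\|_0$. Sampling the support of a relation reveals $b^T\theta$ almost exactly. Relations therefore let many comparisons share the effort spent on a few alternatives, which act as control variates.

LEMMA 1. *Let $x^*=1$. Fix loadings, a set $\mathcal C\subseteq\{2,\dots,k\}$ of contenders with gaps $\Delta_x>0$, and a set $\mathcal A$ of anchors with loadings of unit norm and weights $\omega_j>0$. Suppose that:*

*(i) Every group with $|S|\le m$ satisfies*
$$\sum_{x\in S\cap\mathcal C}\frac{\Delta_x^2}{\operatorname{dist}^2\big(g_x,\operatorname{span}\{g_y:y\in S\setminus\{x\}\}\big)}\le\kappa|S|.\tag{2}$$

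*(ii) For each $x\in\mathcal C$, there are coefficients with $\sum_{j\in\mathcal A}\eta_x(j)^2/\omega_j\le1$ such that $d_x-\sum_{j\in\mathcal A}\eta_x(j)e_j$ is a sum of relations of length at most $m'$.*

*Then $G_k(m,m')\ge|\mathcal C|\big/\big(\kappa\sum_j\omega_j\big)$.*

For pairs, two factors suffice. For small $\delta>0$, take
$$g_1=(1,0),\qquad g_k=(0,1),\qquad g_x=(1,\delta^x),\quad\Delta_x=\delta^x\quad(2\le x\le k-1).\tag{3}$$
The triple $\{1,x,k\}$ reduces the comparison of $1$ and $x$ to the estimation of $\theta(k)$, and one such estimate serves every $x$. A pairwise policy must pay for each comparison separately.

### 4.2. Origin of the Logarithmic Factors

The following description is informal. An efficient unrestricted design confines the normalized comparisons to an ellipsoid of small trace. A signed sum of $s$ of them carries about $s\log k$ units of information, so some such sums must nearly coincide. Their differences are approximate relations that small groups can exploit.

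A hard problem must prevent this at each of the roughly $\log m$ dyadic scales of $s$. It therefore divides the standard deviation of its noise among those scales, which produces the factor $\log^2m$. Lemma 3 in the appendix shows that this loss is unavoidable, and Lemma 4 constructs loadings that lose no more.

## 5. Conclusions

Under the assumptions that guarantee consistency of pairwise sampling, its optimal rate can be improved by a factor of $2k-O(1)$, and no more. For $m\ge3$ the corresponding factor has order $k/(m+\log k\log^2m)$.

These are worst-case, large-budget statements for known covariances. Our examples have unequal variances and nearly singular noise, and do not imply a large loss under compound sphericity. They do show that a clearly inferior alternative can be worth simulating, because it links several close comparisons to one shared estimate.

## Appendix

## A. Mathematical Proofs

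### A.1. Optimal Rates

**Proof of Proposition 1.** Given the data, $(\theta-\mu_n)^T\Sigma_n^{-1}(\theta-\mu_n)$ is $\chi^2_k$. By the Borel–Cantelli lemma, it is almost surely $O(\log n)$. Fix such a path. Implied constants in this proof may depend on the path and the problem.

For $x\ne x^*$, put $s_n(x)=\Delta_x(d_x^T\Sigma_nd_x)^{1/2}$. Then $|\log s_n(x)|=O(\log n)$, and
$$z_n(x):=\frac{\mu_n(x^*)-\mu_n(x)}{s_n(x)}=(d_x^T\Sigma_nd_x)^{-1/2}+O(\sqrt{\log n}).$$
Let $\zeta_n=\min_{x\ne x^*}(d_x^T\Sigma_nd_x)^{-1/2}$, which is $O(\sqrt n)$. We claim that
$$-\log\mathrm{OC}_n=\zeta_n^2/2+o(n).\tag{4}$$

For standard normal $Z$ and $z\ge0$, the function $f(-z)=\mathbb E(Z-z)^+$ satisfies $\log f(-z)=-z^2/2+O(\log(2+z))$. If $x^*$ maximizes $\mu_n$, then $\mathrm{OC}_n$ lies between the maximum and the sum of the numbers $s_n(x)f(-z_n(x))$, which gives (4).

Otherwise, a maximizer $x$ of $\mu_n$ has $z_n(x)<0$, so $\zeta_n$ and $|z_n(x)|$ are $O(\sqrt{\log n})$. In this case (4) follows from
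$$s_n(x)f(-|z_n(x)|)\le\mathrm{OC}_n\le\sum_y\Sigma_0(y,y)^{1/2}.$$

Choose a design $w^0$ on singletons with $J(w^0)\succeq\Sigma_0^{-1}$. Adding $w^0$ to the group counts through stage $n$ and dividing by $\zeta_n^2$ gives a feasible design in (1). Hence $\zeta_n^2\le(B_n+O(1))/T_m$, proving the first assertion.

For the second, at stage $n$ sample a uniformly random singleton with probability $n^{-1/2}$, or whenever $\mu_{n-1}$ has tied maximizers. Otherwise, draw a group in proportion to the minimum-norm optimal design for $(\mu_{n-1},\Lambda)$. The singleton samples ensure that $\Sigma_n=O(n^{-1/2})$, so $\mu_n\to\theta$.

Regard the conditional law $p_n$ of $S_n$ as a design. By continuity, for each $x\ne x^*$,
$$J(p_n)\succeq(1-o(1))\operatorname{cost}(p_n)\,d_xd_x^T/T_m(\theta,\Lambda).$$
The same inequality holds for $\bar p_n=\sum_{i\le n}p_i$. Its diagonal entries show that each alternative belongs to a group whose weight in $\bar p_n$ has order $n$. Thus the least eigenvalue of $J(\bar p_n)$ has order $n$.

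By the martingale strong law, the actual group counts differ from $\bar p_n$ by $o(n)$. Therefore $\Sigma_n^{-1}\succeq(1-o(1))B_nd_xd_x^T/T_m$, and (4) completes the proof. □

### A.2. Upper Bounds

**Preliminary results.** Fix $\theta$, $\Lambda$ and $m\ge2$, and rescale $\theta$ so that $T_k=1$. Put $u_x=\Lambda^{1/2}d_x$. These vectors are linearly independent. The matrix $P_S=\Lambda^{1/2}J_S\Lambda^{1/2}$ is the orthogonal projection onto $\operatorname{span}\{\Lambda^{1/2}e_x:x\in S\}$.

An optimal unrestricted design gives a matrix $Q=\sum_Sw_SP_S\succ0$ with
$$\operatorname{tr}Q=1,\qquad u_x^TQ^{-1}u_x\le1.\tag{5}$$
In particular, $\|u_x\|\le1$. If $K=\sum_xp_xu_xu_x^T$ with $p_x\ge0$, the Cauchy–Schwarz inequality gives
$$\operatorname{tr}K^{1/2}\le\big(\operatorname{tr}Q\cdot\operatorname{tr}(Q^{-1}K)\big)^{1/2}\le\Big(\sum_xp_x\Big)^{1/2}.\tag{6}$$
Diagonalizing $K$ also shows that
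$$\int_0^\infty K(I+tK)^{-1}t^{-1/2}\,dt=\pi K^{1/2}.\tag{7}$$

Program (1) is strictly feasible. By semidefinite duality, there are $Y_x\succeq0$ with $T_m=\sum_xu_x^TY_xu_x$ and $\sum_x\operatorname{tr}(P_SY_x)\le|S|$ whenever $|S|\le m$. Set
$$a_x=(u_x^TY_xu_x)^{1/2},\qquad z_x=Y_xu_x/a_x,\qquad Y=\sum_xz_xz_x^T,$$
with $z_x=0$ if $a_x=0$. Then $\langle z_x,u_x\rangle=a_x$, $z_xz_x^T\preceq Y_x$, and $T_m=\sum_xa_x^2$.

For a set $A$ not containing $x^*$, let $\Pi_A$ project onto $\operatorname{span}\{u_x:x\in A\}$. Since $\Pi_A\preceq P_{A\cup\{x^*\}}$ and $\Pi_\emptyset=0$,
$$\operatorname{tr}(\Pi_AY)\le2|A|\qquad\text{whenever }|A|\le m-1.\tag{8}$$

LEMMA 2. *If $x^*\notin A$ and $|A|\le m-1$, then $\sum_{x\in A}a_x^2\le2$.*

**Proof of Lemma 2.** Discard indices with $a_x=0$. Let $U$ have columns $a_xu_x$, $x\in A$, and let $K=UU^T$. For $t>0$, draw $A'\subseteq A$ with probability $t^{|A'|}\det(U_{A'}^TU_{A'})/\det(I+tK)$. We use the determinantal identity
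$$\mathbb E\,\Pi_{A'}=tK(I+tK)^{-1}$$
(see Dereziński et al. 2020). To verify it, note that for any vector $y$, the Cauchy–Binet formula gives
$$\det(I+tK+yy^T)-\det(I+tK)=\sum_{A'}t^{|A'|}\det(U_{A'}^TU_{A'})\;y^T(I-\Pi_{A'})y.$$
The left side equals $\det(I+tK)\,y^T(I+tK)^{-1}y$, which proves the identity.

Average (8) over $A'$, using $|A'|=\operatorname{tr}\Pi_{A'}$, and integrate against $t^{-3/2}dt$. By (7), $\operatorname{tr}(YK^{1/2})\le2\operatorname{tr}K^{1/2}$. Taking inverse powers on the range of $K$, we obtain
$$\sum_{x\in A}a_x^2=\sum_{x\in A}\langle K^{1/4}z_x,K^{-1/4}a_xu_x\rangle\le\big(\operatorname{tr}(YK^{1/2})\operatorname{tr}K^{1/2}\big)^{1/2}\le\sqrt2\operatorname{tr}K^{1/2}.$$
By (6), the last expression is at most $(2\sum_{x\in A}a_x^2)^{1/2}$. □

The next lemma finds short approximate relations. Its first step combines Fano's inequality with the capacity of a Gaussian channel, as in lower bounds for sparse recovery (e.g., Price and Woodruff 2011). Integrating over the noise level then gives the squared logarithm.

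LEMMA 3. *Let the $n\ge2^{16}$ columns of $U$ satisfy (5), and let $h$ be an integer with $1\le h\le\sqrt n/32$. There is a vector $b\ne0$ with $\|b\|_0\le2h$ and*
$$\frac{\|b\|_0\,\|Ub\|^2}{\|b\|^2}\le\frac{128\pi^2}{\log n\,\log^2(2h)}.$$

**Proof of Lemma 3.** We may assume $U\ne0$. Let $\gamma$ be the minimum of the left side over such $b$. Put $\ell=\log n$, $K=UU^T/n$, and $F(t)=\log\det(I+tK)$. The function $F$ is concave and increases from $0$ to $\infty$. Fix $t$ with
$$\ell/16\le F(t)\le h\ell/8,\tag{9}$$
and let $s=\lceil8F(t)/\ell\rceil$. Then $s\le h$ and $s\le16F(t)/\ell$.

Let $\xi$ be a sum of $s$ independent uniform draws from $\{\pm e_1,\dots,\pm e_n\}$, so that $U\xi$ has covariance $sK$. Observe $O=\sqrt{t/s}\,U\xi+Z$, where $Z$ is an independent standard normal vector. Let $\xi'$ be a conditionally independent copy of $\xi$ given $O$, and put $b=\xi-\xi'$.

The conditional mean of $U\xi$ has squared error no larger than that of the best linear estimator. Hence
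$$\mathbb E\|Ub\|^2\le2s\operatorname{tr}\big(K(I+tK)^{-1}\big)=2sF'(t).\tag{10}$$
The normal law maximizes entropy for a given covariance, so the mutual information between $\xi$ and $O$ is at most $F(t)/2\le s\ell/16$. By data processing, the same bound holds between $\xi$ and $\xi'$.

If $\xi$ and $\xi'$ were independent, $b$ would be a sum of $2s$ independent signed coordinate vectors. If $\rho$ of these repeat an earlier index, at least $2s-2\rho$ indices occur exactly once. The event $\|b\|^2<s$ thus requires $\rho>s/2$. Its probability under independence is at most
$$4^s(2s/n)^{s/2}=(32s/n)^{s/2}\le e^{-s\ell/4}.$$
Data processing for the indicator of this event now gives, under the actual joint law,
$$\mathbb P(\|b\|^2<s)\le\frac{s\ell/16+\log2}{s\ell/4}\le\frac12.$$
Thus $\mathbb E\|b\|^2\ge s/2$.

Every realization satisfies $\gamma\|b\|^2\le2s\|Ub\|^2$. Taking expectations, and using (10) and $tF'(t)\le F(t)$, yields
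$$\gamma\le8sF'(t)\le\frac{128F(t)^2}{t\ell}.$$
This holds on the whole interval (9). By (6) and (7),
$$\pi\ge\pi\operatorname{tr}K^{1/2}=\int_0^\infty F'(t)t^{-1/2}dt\ge\sqrt{\frac{\gamma\ell}{128}}\int_{\ell/16}^{h\ell/8}\frac{dF}{F}=\sqrt{\frac{\gamma\ell}{128}}\,\log(2h).\qquad\square$$

**Proof of the upper bounds in Theorems 1 and 2.** Partition the $k-1$ suboptimal alternatives into sets of size at most $m-1$. Lemma 2 gives
$$T_m\le2\left\lceil\frac{k-1}{m-1}\right\rceil\le\frac{8k}{m}.\tag{11}$$
For $m=2$, the first inequality is the upper bound in Theorem 1.

If $k$ is below an absolute constant or $m>k^{1/32}$, then $\log k\log^2m\le Cm$, and (11) suffices for Theorem 2. For large $k$ and $3\le m\le k^{1/32}$, it remains to show that
$$T_m\le\frac{Ck}{\log k\log^2m}.\tag{12}$$

Let $N$ index the $n=\lceil\sqrt k\rceil$ largest values $a_x$, and let $a$ be the smallest of them. Lemma 2 gives $T_m\le2n+ka^2$. If $a^2\le n^{-1/8}$, then (12) follows, so assume $a^2>n^{-1/8}$.

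Let $M(y,x)=\langle z_y,u_x\rangle$ for $x,y\in N$. By (8),
$$\sum_yM(y,x)^2\le u_x^TYu_x\le2.$$
Join distinct $x,y$ by an edge if $|M(x,y)|$ or $|M(y,x)|$ exceeds $a/(2m)$. Since $m\le n^{1/16}$, there are at most $8nm^2/a^2\le8n^{5/4}$ edges. By Turán's theorem there is an independent set of size at least $n/(1+16n^{1/4})$, which exceeds $\sqrt n$ for large $k$.

Apply Lemma 3 to the vectors $u_x$ in this set, with $h=\lfloor(m-1)/2\rfloor$. Its hypotheses hold for large $k$, and $2h\ge\sqrt m$. Let $A$ be the support of the resulting $b$. The diagonal entries of $M(A,A)$ are at least $a$, and its off-diagonal part has operator norm at most $a/2$. Therefore, using (8),
$$\frac{a^2}4\|b\|^2\le\|M(A,A)b(A)\|^2\le(Ub)^TY(Ub)\le2|A|\,\|Ub\|^2.$$
It follows that $a^2\le C/(\log k\log^2m)$, proving (12). □

### A.3. Lower Bounds

**Proof of Lemma 1.** Let $\Lambda(x,y)=\langle g_x,g_y\rangle+\epsilon^2\mathbf 1\{x=y\}$. A vector $b$ supported on $S$ satisfies $bb^T\preceq(b^T\Lambda b)J_S$. By Cauchy–Schwarz, if $d=\sum_ib_i$ with $b_i$ supported on $S_i$, then for any $w_i>0$,
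$$dd^T\preceq\Big(\sum_i\frac{b_i^T\Lambda b_i}{w_i}\Big)\sum_iw_iJ_{S_i}.\tag{13}$$

Give weight $\omega_j$ to each anchor singleton, and additional weight $\epsilon$ to every group of size at most $m'$. Apply (13) to the decomposition in (ii), merging relations with the same support. The anchors contribute at most $1+\epsilon^2$ to the factor in parentheses. A relation $b$ contributes $\epsilon\|b\|^2$.

After scaling by $1+O(\epsilon)$, the design therefore satisfies the constraints of all contenders. Its information matrix is positive definite, so it satisfies the remaining constraints once the other gaps are chosen large enough. Hence $T_{m'}\le\sum_j\omega_j+O(\epsilon)$.

For $x\in S$, the number $1/J_S(x,x)$ is the conditional variance of the noise of $x$ given the noise of the rest of $S$. It is at least the squared distance in (2). A feasible design for $T_m$ has $J(w)(x,x)\ge\Delta_x^{-2}$, so
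$$|\mathcal C|\le\sum_Sw_S\sum_{x\in S\cap\mathcal C}\Delta_x^2J_S(x,x)\le\kappa\operatorname{cost}(w).$$
Thus $T_m\ge|\mathcal C|/\kappa$. Let $\epsilon\to0$. □

**Proof of the lower bound in Theorem 1.** Use (3), with contenders $2,\dots,k-1$ and the single anchor $k$, of weight 1. The vector $d_x+e_k$ is a relation of length 3, so (ii) holds with $m'=3$.

The left side of (2) equals 1 for $S=\{1,x\}$. For two contenders $x,y$, it equals
$$\frac{\Delta_x^2(1+\Delta_y^2)+\Delta_y^2(1+\Delta_x^2)}{(\Delta_x-\Delta_y)^2},$$
which tends to 1 as $\delta\to0$. For all other groups of size at most 2, it tends to 0. Apply Lemma 1 with $\kappa\to1/2$. □

**Preliminary results for larger groups.** Fix $3\le m\le k$ and write $W=m+\log k\log^2m$. The function $\psi(s)=s\log(ek/s)$ increases on $[1,k]$ and is at least $\max\{s,\log(ek)\}$ there. Since $\binom ks\le e^{\psi(s)}$,
$$\sum_{S\ne\emptyset}e^{-2\psi(|S|)}\le\sum_{s=1}^ke^{-\psi(s)}\le1/e.\tag{14}$$

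Let $r_0=32(m+\lceil\log k\rceil)$ and $r_i=2^ir_0$. Let $H$ be the least integer with $r_H\ge384\psi(m)$. Because $r_0\le64\psi(m)$, we have
$$1\le H\le\log_2(24m),\qquad R:=\sum_{i=0}^Hr_i\le1536\,\psi(m).$$
Divide the coordinates of $\mathbb R^R$ into blocks of sizes $r_0,\dots,r_H$. Put $\sigma_j=1/r_0$ in block 0, and $\sigma_j=1/(Hr_i)$ in block $i\ge1$. Then $\sum_j\sigma_j=2$. Let $D=\operatorname{diag}(\sigma_j)$.

LEMMA 4. *Let $1\le p\le s\le m$, and let $X_1,\dots,X_p$ be independent $\mathcal N(0,D^2)$ vectors.*

*(a) With probability at least $1-k^{-32}$, $\ \sum_jX_1(j)^2/\sigma_j\le8$.*

*(b) For any fixed subspace $V$ of dimension at most $m$, with probability at least $1-e^{-2\psi(s)}$,*
$$\sum_{l=1}^p\operatorname{dist}^{-2}\big(X_l,\ V+\operatorname{span}\{X_{l'}:l'\ne l\}\big)\le CsW.$$

**Proof of Lemma 4.** Since $\sigma_j\le1/r_0$,
$$\mathbb E\exp\Big(\frac{r_0}4\sum_j\frac{X_1(j)^2}{\sigma_j}\Big)=\prod_j(1-r_0\sigma_j/2)^{-1/2}\le e^{r_0}.$$
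Markov's inequality bounds the failure probability in (a) by $e^{-r_0}\le k^{-32}$.

For (b) we use two standard facts about an $n\times p$ standard normal matrix $Z$ with $n\ge p$ (Vershynin 2012, Theorem 5.32 and Proposition 5.34). Its least singular value has mean at least $\sqrt n-\sqrt p$. Also, a function of $Z$ that is 1-Lipschitz in the Frobenius norm falls at least $t$ below its mean with probability at most $e^{-t^2/2}$.

The sum in (b) equals $\operatorname{tr}\Gamma^{-1}$, where $\Gamma$ is the Gram matrix of the projections of the $X_l$ onto $V^\perp$. Within block $i$, choose $n_i=r_i/2\ge16p$ orthonormal directions perpendicular to $V$. The standardized coordinates of the $X_l$ in these directions form an $n_i\times p$ standard normal matrix $Z_i$. These matrices are independent across blocks.

Let $N_i$ count the eigenvalues of $Z_i^TZ_i$ below $n_i/4$. Since $\Gamma\succeq\sigma_j^2Z_i^TZ_i$ for $j$ in block $i$, at most $N_i$ eigenvalues of $\Gamma$ lie below $\lambda_i$, where
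$$\lambda_0=\frac1{8r_0},\qquad\lambda_i=\frac1{8H^2r_i}\quad(i\ge1).$$

For $1\le h\le p$, consider the minimum of $\|Z_iO\|_F$ over $p\times h$ matrices $O$ with orthonormal columns. It is 1-Lipschitz in $Z_i$, and its mean is at least $\sqrt h(\sqrt{n_i}-\sqrt p)\ge\frac34\sqrt{hn_i}$. If $N_i\ge h$, it is at most $\frac12\sqrt{hn_i}$. Hence
$$\mathbb P(N_i\ge h)\le e^{-hr_i/64}.$$
Using independence and $r_0\ge128$,
$$\mathbb E\exp\Big(\sum_i\frac{r_iN_i}{128}\Big)\le\prod_i\big(1-e^{-r_i/128}\big)^{-1}\le\Big(1-\sum_{j\ge1}e^{-j}\Big)^{-1}<e.$$

It follows that $\sum_ir_iN_i<384\psi(s)$, except with probability at most $e^{1-3\psi(s)}\le e^{-2\psi(s)}$. When this bound holds, $N_H=0$. Sorting the eigenvalues of $\Gamma$ by the thresholds $\lambda_i$ then gives
$$\operatorname{tr}\Gamma^{-1}\le\frac p{\lambda_0}+\sum_{i<H}\frac{N_i}{\lambda_{i+1}}=8pr_0+16H^2\sum_{i<H}r_iN_i\le CsW.\qquad\square$$

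**Proof of the lower bound in Theorem 2.** There is an absolute $c_0>0$ such that $m\le c_0k$ implies $R+1\le k/2$. If $m>c_0k$, the bound follows from $G_k(m,k)\ge1$, so assume $m\le c_0k$.

Set $g_1=0$. Take $R$ anchors whose loadings are the coordinate vectors of $\mathbb R^R$, with weights $\omega_j=8\sigma_j$. These weights sum to 16. The remaining alternatives, at least $k/2$ of them, are contenders with gap 1 and independent $\mathcal N(0,D^2)$ loadings.

For a group $S$ of size at most $m$ that contains a contender, apply Lemma 4(b) with $s=|S|$ and $V$ spanned by the loadings of its anchors. Apply Lemma 4(a) to each contender. By (14), all conclusions hold together with probability at least $1-1/e-k^{-31}>0$.

On this event, (i) holds with $\kappa=CW$, and (ii) holds with $m'=k$ and $\eta_x(j)=-g_x(j)$. Lemma 1 gives $G_k(m,k)\ge ck/W$. □

**Proof of Theorem 3.** Since $G_k(m,m+1)\ge1$, we may assume that $k$ is large. We add alternatives that split the long relations of the preceding proof into short ones. They carry large extra noise terms that cancel only in particular combinations, as in additive secret sharing. We control overlaps using lines over a finite field, as in DeVore (2007).

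*Construction.* By Bertrand's postulate, choose a prime $q\in[\sqrt k/4,\sqrt k/2]$. For large $k$ we have $q>m$. Draw independent vectors $y_{l,t}\sim\mathcal N(0,D^2)$ for $1\le l\le m$ and $t\in\mathbb F_q$. Let $y^{[j]}$ denote $y$ with all coordinates after the $j$th set to zero.

Choose $\nu_1,\dots,\nu_m\in\mathbb R^{m-1}$ that sum to zero, with any $m-1$ of them linearly independent. For a scale $\tau>0$ to be fixed later, assign loadings in $\mathbb R^R\times\mathbb R^{m-1}$ as follows.

- Anchor $j$, for $1\le j\le R$, has loading $(e_j,0)$ and weight $8\sigma_j$.
- Contender $(\alpha,\beta)\in\mathbb F_q^2$ has loading $\big(m^{-1/2}\sum_ly_{l,\alpha+\beta l},\,0\big)$ and gap 1.
- Helper $(l,t,j)$, for $0\le j\le R$, has loading $(y_{l,t}^{[j]},\tau\nu_l)$. We call $l$ its class.
- Alternative 1 and any remaining alternatives have loading zero.

There are $q^2\in[k/16,k/4]$ contenders and $O(k^{9/10}\log k)$ anchors and helpers, so $k$ alternatives suffice.

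*Condition (ii).* Writing $[x]$ for $e_x$, the following are relations, of lengths at most $3$, $m$ and $m+1$:
$$[l,t,j]-[l,t,j-1]-y_{l,t}(j)\,[\text{anchor }j],$$
$$\sum_l\,[l,\alpha+\beta l,0],\qquad\qquad[\alpha,\beta]-m^{-1/2}\sum_l\,[l,\alpha+\beta l,R].$$
By telescoping in $j$, their span contains $[x]-\sum_jg_x(j)[\text{anchor }j]$ for each contender $x$. Also, $[1]$ is a relation. The first component of each contender's loading has law $\mathcal N(0,D^2)$. By Lemma 4(a), condition (ii) holds with $m'=m+1$, except with probability at most $k^{-31}$.

*Condition (i).* Fix a group $S$ with $|S|\le m$ that contains $p\ge1$ contenders. As $\tau\to\infty$, the distance in (2) increases to the distance from $g_x$ to those combinations of the other loadings whose second component is zero. Indeed, minimizing combinations have bounded first components, and their second components before scaling by $\tau$ tend to zero. Any limit point lies in the span at $\tau=1$, which is closed. We first bound (2) with these limiting distances.

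At most $m-1$ classes occur among the helpers in $S$. A combination therefore has second component zero only if its helper coefficients sum to zero within each class. Call a class *active* if $S$ contains at least two of its helpers. Only helpers from active classes can have nonzero coefficients. At most $(m-p)/2$ classes are active, so the number $h$ of inactive classes is at least $(m+p)/2$.

Condition on all $y_{l,t}$ from active classes. Two distinct lines agree at no more than one value of $l$. The contributions of the inactive classes to the $p$ contenders are therefore jointly normal with covariance
$$m^{-1}(hI+E)\otimes D^2,$$
where $E$ is a symmetric $p\times p$ matrix of zeros and ones. The matrix $E-\frac12\mathbf 1\mathbf 1^T$ has entries $\pm\frac12$, so its operator norm is at most $p/2$. Hence $E\succeq-(p/2)I$, and $m^{-1}(hI+E)\succeq I/2$.

The first components of the contenders' loadings thus have the joint law of $X_x/\sqrt2+v_x$. Here the $X_x$ are independent $\mathcal N(0,D^2)$ vectors, independent of the shifts $v_x$. Condition on the shifts as well.

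Let $V$ be spanned by the $p$ shifts and by the first components of the anchors and active-class helpers in $S$. This subspace is now fixed and has dimension at most $m$. The limiting distance for $x$ is at least
$$2^{-1/2}\operatorname{dist}\big(X_x,\ V+\operatorname{span}\{X_y:y\ne x\}\big).$$
By Lemma 4(b), the limiting left side of (2) is at most $C|S|W$, except with probability at most $e^{-2\psi(|S|)}$.

By (14), some realization satisfies all these bounds together with condition (ii). There are finitely many groups, so a sufficiently large $\tau$ gives (i) with $\kappa=2CW$. Lemma 1 yields $G_k(m,m+1)\ge q^2/(16\kappa)\ge ck/W$. □

## References

Chick, S.E., K. Inoue. 2001. New procedures to select the best simulated system using common random numbers. *Management Science* **47**(8) 1133–1149.

Croci, M., K.E. Willcox, S.J. Wright. 2023. Multi-output multilevel best linear unbiased estimators via semidefinite programming. arXiv:2301.07831.

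Dereziński, M., R. Khanna, M.W. Mahoney. 2020. Improved guarantees and a multiple-descent curve for column subset selection and the Nyström method. *Advances in Neural Information Processing Systems* **33**.

DeVore, R.A. 2007. Deterministic constructions of compressed sensing matrices. *Journal of Complexity* **23** 918–925.

Frazier, P.I., J. Xie, S.E. Chick. 2011. Value of information methods for pairwise sampling with correlations. *Proc. Winter Simulation Conference*. IEEE, Piscataway, NJ.

Fu, M.C., J.Q. Hu, C.H. Chen, X. Xiong. 2007. Simulation allocation for determining the best design in the presence of correlated sampling. *INFORMS Journal on Computing* **19**(1) 101–111.

Nelson, B.L., F.J. Matejcik. 1995. Using common random numbers for indifference-zone selection and multiple comparisons in simulation. *Management Science* **41**(12) 1935–1945.

Pearce, M., M. Poloczek, J. Branke. 2022. Bayesian optimization allowing for common random numbers. *Operations Research* **70**(6) 3457–3472.

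Price, E., D.P. Woodruff. 2011. $(1+\epsilon)$-approximate sparse recovery. *Proc. IEEE Symposium on Foundations of Computer Science*, 295–304.

Qin, C., D. Klabjan, D. Russo. 2017. Improving the expected improvement algorithm. *Advances in Neural Information Processing Systems* **30**.

Russo, D. 2020. Simple Bayesian algorithms for best-arm identification. *Operations Research* **68**(6) 1625–1647.

Saad, E.M., G. Blanchard, N. Verzelen. 2023. Covariance adaptive best arm identification. arXiv:2306.02630.

Schaden, D., E. Ullmann. 2020. On multilevel best linear unbiased estimators. *SIAM/ASA Journal on Uncertainty Quantification* **8**(2) 601–635.

Schaden, D., E. Ullmann. 2021. Asymptotic analysis of multilevel best linear unbiased estimators. *SIAM/ASA Journal on Uncertainty Quantification* **9**(3) 953–978.

Vershynin, R. 2012. Introduction to the non-asymptotic analysis of random matrices. Y.C. Eldar, G. Kutyniok, eds., *Compressed Sensing: Theory and Applications*. Cambridge University Press, 210–268.

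Xie, J., P.I. Frazier, S.E. Chick. 2016. Bayesian optimization via simulation with pairwise sampling and correlated prior beliefs. *Operations Research* **64**(2) 542–559.
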